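# An essential singularity at the threshold of message-passing graph alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sub-tree similarity algorithm aligns correlated Erdős–Rényi graphs of average degree $\lambda>1$ and correlation $s$ by comparing neighborhoods of depth $d$. The information in these neighborhoods is a Kullback–Leibler divergence $\mathrm{KL}_d$, which is unbounded in $d$ above a threshold $s_c(\lambda)$. We prove that this transition is of infinite order whenever $s_c(\lambda)>1/\lambda$, in particular for all $\lambda\ge1.72$. For such $\lambda$ and small $\delta=s-s_c>0$, the divergence stays below $\ln(\lambda/s)$ up to a depth of order $\delta^{-1/2}$, and the amplitude of its later exponential growth is $O(e^{-c/\sqrt\delta})$. As a consequence, on $n$ vertices, maximizing any score of pairs of neighborhoods of radius at most $\ln n/(4\ln 2\lambda)$ gives a polynomially small overlap up to $s=s_c+c/(\ln n)^2$. We also show that $\lim_d\mathrm{KL}_d$ diverges as $s\uparrow s_c$ exactly when $\lambda$ is below a value $\lambda_\star\in(1.25,1.72)$.

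## 1. Introduction

In the planted graph alignment problem one observes two correlated random graphs, one of which has been relabelled, and tries to recover the relabelling. For Erdős–Rényi graphs of constant average degree $\lambda$ and correlation $s$, a positive fraction of it can be recovered if and only if $\lambda s>1$ [4, 5].

Piccioli, Semerjian, Sicuro and Zdeborová [1], and independently Ganassali, Massoulié and Lelarge [2], proposed an efficient approach. They score each pair of vertices by the likelihood ratio between correlated and independent Galton–Watson trees of depth $d$. The associated divergence $\mathrm{KL}_d$ is unbounded when $s$ exceeds a threshold $s_c(\lambda)$, and partial recovery is then possible in polynomial time [2].

Later work has mostly concerned the location of the threshold. Ganassali, Massoulié and Semerjian [3] proved that $s_c(\lambda)\ge\sqrt\alpha$ and that $s_c(\lambda)\to\sqrt\alpha$ as $\lambda\to\infty$, where $\alpha\approx0.3383$ is Otter's constant. This constant also governs tree-counting algorithms [6], an asymmetric variant [8] and low-degree evidence of hardness [9]. Faster scores were studied in [7].

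Much less is known about the nature of the transition. The authors of [1] found their simulations hard to extrapolate, both in $n$ and in $d$. They also asked whether $\lim_d\mathrm{KL}_d$ stays finite as $s\uparrow s_c$.

We prove a lower bound showing that slow convergence is intrinsic to the problem. If $s_c(\lambda)>1/\lambda$, then just above $s_c$ the information stays bounded for at least $c(s-s_c)^{-1/2}$ generations. No better choice of score can remove this delay while the radius is at most $\ln n/(4\ln2\lambda)$. We also answer the finiteness question, whose answer depends on $\lambda$.

The closest earlier estimate is the second-moment formula of [3]. It controls $\mathrm{KL}_d$ in terms of $s-\sqrt\alpha$, so it bears on the transition only if $s_c=\sqrt\alpha$, which [3] establishes only in the limit $\lambda\to\infty$. Our argument does not need the value of $s_c$.

The bound $e^{-c/\sqrt\delta}$ has the form predicted by Derrida and Retaux [10] for a toy model of depinning, and proved for that model, up to $o(1)$ in the exponent $1/2$, in [11]. That proof uses a closed distributional recursion, which, as [1] stresses, is not available here. We use instead a differential inequality, in the spirit of Aizenman and Newman [14]. It concerns an optimized fractional moment, of a kind familiar from localization and random environments on trees [12, 13].

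Section 2 gives the definitions and results. Section 3 introduces the fractional moment, and Section 4 proves the differential inequality. Sections 5 and 6 apply it to trees and to graphs, and Section 7 lists what remains open. Appendix A proves an auxiliary criterion. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Correlated random graphs and trees

### 2.1. Definitions

Fix $\lambda>1$ and $0<s<1$, and put $\kappa=s/\lambda$. Two graphs $A,A'$ on $[n]$ are drawn independently over pairs of vertices. A pair is an edge of both with probability $\lambda s/n$, and of $A$ only, or of $A'$ only, with probability $\lambda(1-s)/n$ each. One observes $A$ and the image $B$ of $A'$ under a uniform permutation $\pi_\star$. The overlap $\mathrm{ov}(\hat\pi,\pi_\star)$ is the fraction of vertices on which $\hat\pi$ and $\pi_\star$ agree.

Let $A_{i,d}$ be the unlabelled rooted neighborhood of radius $d$ of $i$ in $A$. A *score algorithm of radius $d$* returns
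$$\hat\pi(i)=\arg\max_{i'}\mathcal S(A_{i,d},B_{i',d}),$$
with ties broken uniformly. The function $\mathcal S$ is arbitrary and may depend on $n,\lambda,s$. The algorithm of [1] belongs to this class.

Trees are rooted and unlabelled. We identify a tree $T$ with the multiset $\{T_1,\dots,T_l\}$ of subtrees below its root. We write $T-i$ for the removal of $T_i$, and $T+x$ for the addition of a subtree $x$. Under the Galton–Watson law $\mu$ with offspring distribution $\mathrm{Po}(\lambda)$, this multiset is a Poisson process of intensity $\lambda\mu$.

Under $\mathbb E_0$ all the trees in an expression are independent with law $\mu$, and $\mathbb E_y$ averages over $y\sim\mu$ alone. Mecke's formula reads
$$\mathbb E_0\sum_i h(T_i,T-i)=\lambda\,\mathbb E_0\,h(x,T).\tag{1}$$

Under the correlated law $\mathbb P_1$ one first draws a *common tree* $\tau$ with offspring distribution $\mathrm{Po}(\lambda s)$. Each of $T,T'$ is then obtained, independently, by attaching $\mathrm{Po}(\lambda(1-s))$ fresh $\mu$-trees to every vertex of $\tau$.

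Equivalently, $T\sim\mu$ and $T'$ is drawn from a kernel $M_s(T,\cdot)$: keep each edge of $T$ with probability $s$, retain the component of the root, and attach fresh trees as above. These kernels satisfy $M_sM_{s'}=M_{ss'}$ [2].

Let $L_d(T,T')$ be the likelihood ratio of the first $d$ generations under $\mathbb P_1$ against $\mathbb P_0=\mu\otimes\mu$. It is symmetric, $L_0=1$, and $\mathbb E_yL_d(x,y)=1$. Set
$$\mathrm{KL}_d=\mathbb E_1\ln L_d,\qquad \mathrm{KL}_\infty=\sup_d\mathrm{KL}_d,\qquad s_c(\lambda)=\inf\{s:\mathrm{KL}_\infty=\infty\}.$$

### 2.2. Elementary properties

**Recursion.** By [1, 2],
$$L_d(T,T')=e^{\lambda s}(1-s)^{l+l'}\sum_\sigma\prod_{(i,i')\in\sigma}\frac{\kappa L_{d-1}(T_i,T'_{i'})}{(1-s)^2},\tag{2}$$
where $\sigma$ runs over the partial matchings between $[l]$ and $[l']$. Sorting the terms by the partner of a given $i$ yields
$$L_d(T,T')=(1-s)L_d(T-i,T')+\sum_{i'}a_{ii'},\qquad a_{ii'}=\kappa L_{d-1}(T_i,T'_{i'})\,L_d(T-i,T'-i').\tag{3}$$
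The same identity holds with the two trees exchanged.

**Monotonicity.** For convex $\varphi$, the quantity $\mathbb E_0\varphi(L_d)$ is nondecreasing in $d$ and in $s$. This is the data processing inequality, applied to truncation and to $M_{s'}$.

**Regularity.** We use the following from [3, Proposition 1.2, Theorems 2 and 4]. One has $L_d=\sum_\beta s^{|\beta|-1}f_\beta\otimes f_\beta$, where $\beta$ runs over trees of depth at most $d$ and the $f_\beta$ are orthonormal in $L^2(\mu)$ and independent of $s$. The series $\sum_\beta z^{|\beta|}$ converges for $0\le z<1$. Hence $s\mapsto L_d$ is a smooth map from $(0,1)$ to $L^2(\mathbb P_0)$. Moreover $s_c\ge\sqrt\alpha$, so that $s_c>1/\lambda$ for $\lambda\ge1.72$.

**Growth.** With $b=\lambda s\ln(1/\kappa)-2\lambda(1-s)\ln(1-s)$,
$$\lambda s\,\mathrm{KL}_d-b\le\mathrm{KL}_{d+1}\le\lambda s\,\mathrm{KL}_d+\mathrm{KL}_1.\tag{4}$$
The lower bound, of a type used in [2], comes from keeping only the true matching in (2). For the upper bound, let $\mathbb Q$ be the law obtained when each common child of the root carries two independent trees. Then $d\mathbb Q/d\mathbb P_0=L_1$. By data processing, the divergence of $\mathbb P_1$ from $\mathbb Q$ at depth $d+1$ is at most $\lambda s\,\mathrm{KL}_d$.

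It follows from (4) that $s_c\ge1/\lambda$. It also follows that for $\lambda s>1$ the amplitude
$$F(s)=\lim_{d\to\infty}(\lambda s)^{-d}\,\mathrm{KL}_d$$
exists, and is positive exactly when $\mathrm{KL}_\infty=\infty$. It plays the role of a free energy.

### 2.3. Main results

**Theorem 1.** *Suppose that $s_c(\lambda)>1/\lambda$. There are $c,C,\delta_0,\theta_0>0$, depending only on $\lambda$, such that the following holds for $0<\delta=s-s_c\le\delta_0$.*

1. *If $d\le c\,\delta^{-1/2}$, then $\mathrm{KL}_d<\ln(\lambda/s)$ and $\mathbb E_1L_d^{\theta_0}\le C$.*
2. *For every $d$ one has $\mathrm{KL}_d\le C\big(1+(\lambda s)^{d-c\delta^{-1/2}}\big)$. Hence*
$$0<F(s)\le C(\lambda s_c)^{-c/\sqrt{s-s_c}} .$$

Thus $F$ vanishes at $s_c$ faster than any power of $s-s_c$.

**Theorem 2.** *There is $\lambda_\star\in(5/4,\,\alpha^{-1/2}]$ with the following properties.*

1. *If $1<\lambda<\lambda_\star$, then $s_c=1/\lambda$ and $\mathrm{KL}_\infty=\Theta\big(1/(s_c-s)\big)$ as $s\uparrow s_c$.*
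2. *If $\lambda\ge\lambda_\star$, then $\mathrm{KL}_\infty\le\ln(\lambda/s_c)$ for all $s\le s_c$.*

The equality $s_c=1/\lambda$ was proved in [2] for $\lambda\le1.178$. When $s_c>1/\lambda$, finiteness in the second part can also be read off (4), with a larger constant.

**Theorem 3.** *Suppose that $s_c(\lambda)>1/\lambda$. There are $c,C,\delta_0>0$, depending only on $\lambda$, such that for large $n$ every score algorithm of radius $d\le\ln n/(4\ln2\lambda)$ satisfies the following. The correlation $s$ may depend on $n$.*

1. *If $s\le s_c+c/(\ln n)^2$, then $\mathbb E\,\mathrm{ov}(\hat\pi,\pi_\star)\le Cn^{-c}$.*
2. *If $0<\delta=s-s_c\le\delta_0$, then $\mathbb E\,\mathrm{ov}(\hat\pi,\pi_\star)\le C\big(1+(\lambda s)^{d-c\delta^{-1/2}}\big)/\ln n$.*

In the setting of the second part, an overlap bounded away from zero therefore requires
$$d\ \ge\ \frac{\ln\ln n}{\ln(\lambda s)}+\frac{c}{\sqrt{s-s_c}}-O(1).$$

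## 3. The stability parameter

For $0\le\theta\le1$ write $p=1+\theta$, and define
$$m_d(\theta)=\lambda s\,\mathbb E_1\big[(\kappa L_d)^\theta\big]=\lambda^2\kappa^p\,\mathbb E_0L_d^p,\qquad \rho_d=\min_{0\le\theta\le1}m_d(\theta).$$
By (1), $m_d(\theta)=\mathbb E_0\sum_{i,i'}a_{ii'}^p$ for $d\geq1$. It thus measures how a perturbation is amplified in one generation.

The function $m_d$ is jointly continuous in $(\theta,s)$ and convex in $\theta$. It satisfies $m_d(0)=\lambda s$ and $m_d'(0)=\lambda s(\mathrm{KL}_d+\ln\kappa)$. Therefore $\rho_d\le\lambda s$, and
$$\rho_d<\lambda s\iff\mathrm{KL}_d<\ln(\lambda/s).\tag{5}$$

**Proposition 4.** *If $\rho_d>1$ for some $d$, then $\mathrm{KL}_\infty=\infty$.*

The proof is a branching random walk argument, given in Appendix A. We need two consequences.

First, $s_c<1$. The entropy of the first $d$ generation sizes of a $\mu$-tree tends to infinity, because the tree survives with positive probability. Choose $d$ so that this entropy exceeds $\ln\lambda$. As $s\to1$ the two trees become equal, so lower semicontinuity gives $\mathrm{KL}_d>\ln(\lambda/s)$ for $s$ near $1$. Then $\rho_d=\lambda s>1$ by (5).

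Second, $\rho_d\le1$ for $s<s_c$. By continuity,
$$\rho_d(s_c)\le1\quad\text{for every }d.\tag{6}$$

The main estimate says that $m_d$ cannot move quickly with $s$ while it is close to $1$.

**Proposition 5.** *Let $I\subset(0,1)$ be a compact interval and let $H\ge1$. There is $C=C(\lambda,I,H)$ such that, if $s\in I$, $d\ge1$, $0<\theta<1$ and $\mathbb E_0[L_d^p\ln(e+L_d)]\le H$, then*
$$\partial_sm_d(\theta)\le C\,d\,\max\{1,m_d(\theta)\}^d .$$

The base of the exponential must be $m_d(\theta)$ itself. Losing a constant factor per generation would give only a depth of order $\ln(1/\delta)$ in Theorem 1.

## 4. The response to a change of the correlation

This section proves Proposition 5. Constants depend only on $\lambda,I,H$. Write $\Psi_k=\mathbb E_0L_k^p$, so that $\Psi_k\le H$ for $k\le d$. The size of a tree cut at depth $k$ has all its moments, and $p<2$. Hölder's inequality therefore shows that this size times $L_k^p$ is integrable.

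### 4.1. A Dirichlet form

For a non-root vertex $v$ of $T$, let $L_k^v$ be the value of $L_k(T,T')$ after deleting $v$ and its descendants from $T$. For $1\le j\le k$, define a vector indexed by generation $j$ of $T$, and its weighted mean square:
$$\xi_{k,j}(T,T')=\big(1-L_k^v/L_k\big)_v,\qquad Q_{k,j}=\mathbb E_0\big[L_k^p\,|\xi_{k,j}|^2\big].$$

Consider the following dynamics on trees of depth at most $d$. Each edge is cut at rate $1$, and the part below it is discarded. Each vertex of depth less than $d$ receives a fresh $\mu$-tree, suitably truncated, at rate $\lambda$. By induction on $d$, the process does not explode, preserves $\mu$, and has kernel $M_{e^{-t}}$ at time $t$.

If $\mathcal G$ is its generator, acting on $T$, the backward equation gives $s\,\partial_sL_d=-\mathcal GL_d$. Formula (1) exchanges additions and deletions, so
$$s\,\partial_s\Psi_d=p\,\mathbb E_0\sum_v\big(L_d^\theta-(L_d^v)^\theta\big)\big(L_d-L_d^v\big).$$
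The sums converge absolutely, by Young's inequality and the integrability noted above. Since $(1-r^\theta)(1-r)\le(1-r)^2$ for $r>0$,
$$s\,\partial_s\Psi_d\le2\sum_{j=1}^dQ_{d,j}.\tag{7}$$

### 4.2. Two auxiliary bounds

The first lemma shows that the vector $\xi_{k,j}$ is exponentially small in each fixed direction.

**Lemma 6.** *For every tree $x$ and every vector $z$ indexed by its generation $j$,*
$$\mathbb E_y\big[L_k(x,y)\,\langle z,\xi_{k,j}(x,y)\rangle^2\big]\le\frac{s^j}{1-s}|z|^2 .$$

*Proof.* Draw $y$ from $M_s(x,\cdot)$, and let $\omega_v$ indicate that the edge above $v$ is kept. The density of $y$, cut at depth $k$, is $L_k$. Given $\omega_v=0$ it is $L_k^v$. Hence
$$1-\frac{L_k^v}{L_k}=\mathbb E\Big[\frac{\omega_v-s}{1-s}\,\Big|\,y\Big]=\mathbb E[\chi_v\mid y],\qquad\chi_v=\frac{\omega_v-s}{1-s}\prod_u\omega_u ,$$
where $u$ runs over the $j-1$ strict ancestors of $v$ other than the root. The second equality holds because $y$ does not depend on $\omega_v$ when some $\omega_u$ vanishes.

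The $\chi_v$ of generation $j$ are orthogonal, and each has second moment $s^j/(1-s)$. Conditional Jensen's inequality gives the claim. ∎

The second lemma controls the effect of adding one prescribed subtree. Define
$$g_k(y)=\mathbb E_{T,T'}\,L_k(T,T'+y)^p,\qquad G=\frac{H(1+L_d^p)}{1-s}.$$
By hypothesis, $\mathbb E_0[G\ln(2G)]\le C$.

**Lemma 7.** *For $1\le k\le d$ and every nondecreasing convex $\varphi\ge0$, one has $\mathbb E_y\varphi(g_k(y))\le\mathbb E_0\varphi(G)$.*

*Proof.* Write $W=L_{k-1}$, $L=L_k$ and $W_i=W(T_i,y)$. Expand $L(T,T'+y)$ along $y$ by (3). Convexity and Hölder's inequality give
$$L(T,T'+y)^p\le(1-s)L(T,T')^p+\frac s\lambda\Big(\frac1\lambda\sum_iW_i\Big)^\theta\sum_iW_i\,L(T-i,T')^p .$$
By (1), the mean of the last term, at fixed $y$, is
$$s\,\mathbb E_{x,T,T'}\Big[W(x,y)\,L(T,T')^p\Big(\frac{W(x,y)}\lambda+\frac1\lambda\sum_iW_i\Big)^\theta\Big].$$
The last factor is at most $W(x,y)^\theta+1+\lambda^{-1}\sum_iW_i$. Use $\mathbb E_xW(x,y)=1$, then (1) again and the symmetry of $L$. With $\psi(y)=\mathbb E_xW(x,y)^p$, this gives
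$$g_k\le\Psi_k(1+\psi)+sM_sg_k .$$
The function $g_k$ is integrable and $M_s$ preserves $\mu$, so iteration yields
$$g_k\le H\sum_{r\ge0}s^rM_s^r(1+\psi).$$
Jensen's inequality, with weights $(1-s)s^r$, now gives $\mathbb E_y\varphi(g_k)\le\mathbb E_0\varphi\big(H(1+W^p)/(1-s)\big)$. Monotonicity in the depth allows us to replace $W$ by $L_d$. ∎

Put $K_j=s^{-j/6}$. Since $t\,\mathbb 1\{t>K\}\le2(t-K/2)_+$, Lemma 7 implies, for all $k\le d$,
$$\mathbb E_yg_k\le C,\qquad\mathbb E_y[g_k;\,g_k>K_j]\le\eta_j:=2\,\mathbb E_0(G-K_j/2)_+ .$$
Only $O(\ln 2G)$ indices $j$ satisfy $K_j<2G$, so
$$\sum_{j\ge1}\eta_j\le C\,\mathbb E_0[G\ln(2G)]\le C.\tag{8}$$

### 4.3. The recursion over generations

For a child $v$ of the root, (3) gives $0\le L_k^v/L_k\le1/(1-s)$. Hence
$$Q_{k,1}\le(1-s)^{-2}\,\mathbb E_0[l\,L_k^p]=(1-s)^{-2}\lambda\,\mathbb E_yg_k\le C.\tag{9}$$

Now let $1\le j<k\le d$. Abbreviate $L=L_k$, $W=L_{k-1}$, $\xi=\xi_{k-1,j}$, $g=g_k$ and $q=Q_{k-1,j}$. Deleting a vertex strictly inside $T_i$ changes only the factors $W(T_i,T'_{i'})$ in (3). Therefore
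$$Q_{k,j+1}=\mathbb E_0\Big[L^{p-2}\sum_i\Big|\sum_{i'}a_{ii'}\,\xi(T_i,T'_{i'})\Big|^2\Big].$$
Expand the square. Since $p<2$ and $a_{ii'}\le L$,
$$L^{p-2}a_{ii'}a_{ii''}\le(a_{ii'}a_{ii''})^{p/2}.$$

By two applications of (1), the terms with $i'=i''$ contribute at most $\lambda^2\kappa^p\Psi_k\,q=m_k(\theta)\,q$.

The other terms reflect the dependence between entries in one row of the array $W(T_i,T'_{i'})$. Apply (1) to $x=T_i$, $y_1=T'_{i'}$ and $y_2=T'_{i''}$. The two weights become $\kappa W(x,y_1)L(T,T'+y_2)$ and $\kappa W(x,y_2)L(T,T'+y_1)$. By Cauchy–Schwarz in $(T,T')$, these terms contribute at most $\lambda^3J$, where
$$J=\mathbb E_0\Big[\big|\langle V(x,y_1),V(x,y_2)\rangle\big|\sqrt{g(y_1)g(y_2)}\Big],\qquad V=W^{p/2}\xi,\qquad\mathbb E_0|V|^2=q.$$
Call $(x,y)$ *good* if $g(y)\le K_j$ and $W(x,y)\le K_j^2$, and *bad* otherwise. We split $J$ in two.

*At least one pair is good.* By symmetry, take it to be $(x,y_2)$, at the cost of a factor $2$. On a good pair $W^p\le K_j^2W$. Cauchy–Schwarz and Lemma 6 give, for any vector $z$,
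$$\mathbb E_{y}\big[|\langle z,V(x,y)\rangle|\sqrt{g(y)};\ \text{good}\big]\le K_j^{3/2}\Big(\frac{s^j}{1-s}\Big)^{1/2}|z|\le Cs^{j/4}|z|.$$
Take $z=V(x,y_1)$ and use $\mathbb E_0[|V|\sqrt g]\le C\sqrt q$. This part of $J$ is at most $Cs^{j/4}\sqrt q$.

*Both pairs are bad.* For every $x$, Markov's inequality bounds the probability of $W(x,y)>K_j^2$ by $K_j^{-2}$. Hence $\mathbb E_y[g;\text{bad}]\le\eta_j+1/K_j$. This part of $J$ is at most
$$\mathbb E_x\Big(\mathbb E_y\big[|V|\sqrt g;\ \text{bad}\big]\Big)^2\le(\eta_j+s^{j/6})\,q .$$

Put $\bar m=\max\{1,m_d(\theta)\}$, and recall that $m_k\le m_d$. Using $\sqrt q\le1+q$, we have shown that
$$1+Q_{k,j+1}\le\big(\bar m+C\eta_j+Cs^{j/6}\big)(1+Q_{k-1,j}).$$
By (8), the corrections to $\bar m$ have a bounded sum over $j$. Starting from (9), we obtain $Q_{d,j}\le C\bar m^{\,j}$. Insert this in (7) and differentiate $m_d=\lambda^2\kappa^p\Psi_d$. This proves Proposition 5. ∎

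## 5. The tree problem near its threshold

### 5.1. Above the threshold: proof of Theorem 1

Let $I=[s_c,(1+s_c)/2]$ and fix $d\ge1$. By (6) and continuity in $\theta$, there is $\bar\theta<1$ such that
$$\bar\rho(s)=\min_{0\le\theta\le\bar\theta}m_d(\theta)\qquad\text{satisfies}\qquad\bar\rho(s_c)\le1+\frac1{2d}.$$
The function $\bar\rho$ is continuous. Its upper right derivative at $s$ is at most $\partial_sm_d(\theta)$, where $\theta$ is a minimizer at $s$. If $\theta=0$, this derivative equals $\lambda$.

If $\theta>0$, minimality supplies the hypothesis of Proposition 5. Indeed $m_d(\theta)\le m_d(0)$ and $m_d'(\theta)\le0$, so
$$\Psi_d\le1/\kappa,\qquad\mathbb E_0[L_d^p\ln L_d]\le\Psi_d\ln(1/\kappa).$$
Thus $\mathbb E_0[L_d^p\ln(e+L_d)]\le H$, with $H$ depending only on $\lambda$.

In both cases the upper right derivative of $\bar\rho$ on $I$ is at most $C_1d\max\{1,\bar\rho\}^d$, where $C_1=C_1(\lambda)$. While $\bar\rho\le1+1/d$, this is at most $eC_1d$. Consequently
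$$\rho_d(s)\le1+\frac1d\qquad\text{whenever }s\in I\text{ and }s-s_c\le\frac1{2eC_1d^2}.\tag{10}$$

Set $c=(2eC_1)^{-1/2}$ and $D=\lfloor c\delta^{-1/2}\rfloor$. Since $\lambda s_c>1$, for small $\delta$ the bound (10) gives $\rho_D\le\sqrt{\lambda s_c}<\lambda s$. By (5), $\mathrm{KL}_D<\ln(\lambda/s)$.

Let $\theta$ minimize $m_D$. Since $\Psi_D\ge1$ and $\kappa\ge\lambda^{-2}$, we have $m_D(\theta)\ge\lambda s\,\lambda^{-2\theta}$. Hence
$$\theta\ge\theta_0:=\frac{\ln(\lambda s_c)}{4\ln\lambda}.$$
As $\mathbb E_1(\kappa L_D)^\theta\le1$, Jensen's inequality gives $\mathbb E_1(\kappa L_D)^{\theta_0}\le1$. Monotonicity in the depth proves the first part.

For $d\ge D$, (4) gives
$$\mathrm{KL}_d\le(\lambda s)^{d-D}\Big(\mathrm{KL}_D+\frac{\mathrm{KL}_1}{\lambda s-1}\Big),$$
which proves the second part. ∎

### 5.2. Below the threshold: proof of Theorem 2

**Definition of $\lambda_\star$.** Let $\mathcal K(\lambda)$ be the value of $\mathrm{KL}_\infty$ at $s=1/\lambda$. For $\lambda'>\lambda$, attach $\mathrm{Po}(\lambda'-\lambda)$ fresh Galton–Watson trees of parameter $\lambda'$ to every vertex, independently in the two trees. This maps both hypotheses at $(\lambda,1/\lambda)$ to those at $(\lambda',1/\lambda')$, so $\mathcal K$ is nonincreasing. It is also lower semicontinuous. Hence
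$$\{\lambda>1:\mathcal K(\lambda)>2\ln\lambda\}=(1,\lambda_\star)$$
for some $\lambda_\star$.

At $\lambda=5/4$ the root degrees are $N_0+N_1$ and $N_0+N_2$, where $N_0,N_1,N_2$ are independent Poisson variables of means $1,\frac14,\frac14$. Their joint law, after grouping the values $\ge3$, is:

| | 0 | 1 | 2 | ≥3 |
|---|---|---|---|---|
| **0** | .22313 | .05578 | .00697 | .00062 |
| **1** | .05578 | .23708 | .05753 | .00775 |
| **2** | .00697 | .05753 | .12573 | .03360 |
| **≥3** | .00062 | .00775 | .03360 | .08956 |

Its mutual information is $0.470\ldots$, whereas $2\ln(5/4)=0.446\ldots$ Thus $\lambda_\star>5/4$.

If $\lambda<\lambda_\star$, fix $d$ with $\mathrm{KL}_d>2\ln\lambda$ at $s=1/\lambda$. For $s>1/\lambda$, monotonicity and (5) give $\rho_d=\lambda s>1$. By Proposition 4, $s_c=1/\lambda$. In particular $\lambda_\star\le\alpha^{-1/2}$.

**The case $\lambda\ge\lambda_\star$.** By monotonicity it suffices to treat $s=s_c$. If $s_c=1/\lambda$, the bound holds by the definition of $\lambda_\star$. Otherwise it follows from (5) and (6).

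**The case $\lambda<\lambda_\star$.** Let $\nu=\lambda s<1$. By (4), $\mathrm{KL}_\infty\le\mathrm{KL}_1/(1-\nu)$. For the lower bound we use the following form of Jensen's inequality: if $Z>0$ and $\mathbb E_1[1/Z]=1$, then for every event $E$,
$$\mathbb E_1[\ln Z\mid E]\ge\ln\mathbb P_1(E).\tag{11}$$

Let $E_h$ be the event that $\tau$ reaches depth $h$, and let $q_h$ be its probability, so that $q_{h+1}=1-e^{-\nu q_h}$. Keep $d$ as above and take $h$ large. For $D\ge d$, put $\Gamma_D=\mathbb E_1[\ln L_D;E_h]$.

Call a common child of the root *tall* if its own common tree reaches depth $h$. Then $E_{h+1}$ is the event that a tall child exists. The pair $(T^\circ,T'^\circ)$ left after removing the tall children is independent of them, and has law $\mathbb P_1(\cdot\mid E_{h+1}^c)$. Repeated use of $L\ge a_{ii'}$ gives
$$\ln L_{D+1}(T,T')\ge\sum_{\text{tall }(x,y)}\ln\big(\kappa L_D(x,y)\big)+\ln L_{D+1}(T^\circ,T'^\circ).$$

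The last term has mean at least $\mathrm{KL}_d-C\sqrt{q_{h+1}}$, with $C=C(\lambda,d)$. To see this, apply (11) to $L_{D+1}/L_d$, and bound $\mathbb E_1[\ln L_d;E_{h+1}]$ by Cauchy–Schwarz, using $\mathbb E_1\ln^2L_d\le\mathbb E_1[L_d+1/L_d]\le C$.

Integrate the inequality over $E_{h+1}$, and apply (11) to $L_{D+1}$ on $E_h\setminus E_{h+1}$. With $r=q_h-q_{h+1}$, this gives
$$\Gamma_{D+1}\ge\nu\Gamma_D+\beta,\qquad\beta=\nu q_h\ln\kappa+q_{h+1}\big(\mathrm{KL}_d-C\sqrt{q_{h+1}}\big)+r\ln r .$$

At $\nu=1$ one has $q_h\to0$ and $r\sim q_h^2/2$, so $\beta/q_h\to\mathrm{KL}_d-2\ln\lambda>0$. Fix $h$ such that $\beta>0$ at $\nu=1$. By continuity, $\beta\ge c$ for $\nu$ close to $1$. Finally $\mathrm{KL}_D\ge\Gamma_D-1$ by (11), and therefore $\mathrm{KL}_\infty\ge c/(1-\nu)-1$. ∎

## 6. The graph alignment problem

We prove Theorem 3 by comparing the true partner of a vertex with only $N=\lceil n^{1/5}\rceil$ candidates. Implement the tie-breaking by independent uniform priorities. By symmetry, the mean overlap is the probability that vertex $1$ is matched correctly. On that event, $k=1$ wins among the scores $\mathcal S(A_{1,d},A'_{k,d})$, $k\in[N]$.

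Explore $A\cup A'$ breadth first from these $N$ vertices, exposing the edges at every vertex of depth at most $d$ together with their types. Suppose that $t$ vertices have been discovered. The next step can be coupled with a step of the three-type Poisson branching process, with no edge back to a discovered vertex, except with probability $O(t/n)$.

The size of the limiting forest has second moment $O(N^2(2\lambda)^{2d})$. The coupling therefore fails with probability
$$O\big(N^2(2\lambda)^{2d}/n\big)=O(n^{-1/10}).$$

In the forest, $(A_{1,d},A'_{1,d})$ has law $\mathbb P_1$ and the other $A'_{k,d}$ are independent $\mu$-trees, all cut at depth $d$. If the first pair had law $\mathbb P_0$ instead, candidate $1$ would win with probability $1/N$. Changing measure on $\{L_d\le n^{1/10}\}$ gives
$$\mathbb E\,\mathrm{ov}(\hat\pi,\pi_\star)\le\mathbb P_1\big(L_d>n^{1/10}\big)+Cn^{-1/10}.\tag{12}$$

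For the first part, apply Theorem 1 with $\delta$ a small multiple of $(\ln n)^{-2}$. By monotonicity in $s$, we have $\mathbb E_1L_d^{\theta_0}\le C$ for all $s\le s_c+\delta$. The probability in (12) is then at most $Cn^{-\theta_0/10}$.

For the second part, $\mathbb E_1(\ln L_d)_+\le\mathrm{KL}_d+1$ by (11). The same probability is thus at most $10(\mathrm{KL}_d+1)/\ln n$, and Theorem 1 applies again. ∎

## 7. Conclusions

Wherever the tree threshold lies strictly above the information-theoretic one, finite computations approach it slowly. At depth $d$, the divergence obeys the same bound $\ln(\lambda/s)$ as at criticality throughout a window of width $c/d^2$ above $s_c$. For the score algorithms of Theorem 3, the effective threshold on $n$ vertices is shifted upwards by at least $c/(\ln n)^2$. Our constants are not explicit, so these results do not quantify the bias of the numerical estimates in [1].

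Three questions remain open here.

- We have not proved a matching upper bound on the depth. The exponent $1/2$ is that of the passage through a saddle-node bifurcation in the second-moment recursion of [3], which suggests that it is sharp at large $\lambda$.
- We expect $\lambda_\star$ to be the triple point of the phase diagram sketched in [1], meaning that $s_c>1/\lambda$ for every $\lambda>\lambda_\star$. We have shown only that the triple point is not smaller.
- Theorem 3 does not cover larger radii, or algorithms that combine the scores globally.

## Appendix A. Proof of Proposition 4

Assume that $\rho_d>1$ and $\mathrm{KL}_\infty<\infty$. We derive a contradiction.

### A.1. Path weights

Let $u\in T$ and $u'\in T'$ have depth $j$, with ancestors $u_r,u'_r$ at depth $r$. For $0\le r<j$, the *side pair* $Z_r$ consists of the subtrees at $u_r$ and $u'_r$, with the branches through $u_{r+1}$ and $u'_{r+1}$ removed. Put
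$$w_j(u,u')=\prod_{r=0}^{j-1}\kappa L_{j-r}(Z_r).$$

Let $\tau_j$ be generation $j$ of the common tree. For every nonnegative function $h$ of the two marked trees, cut at depth $j$,
$$\mathbb E_1\sum_{u\in\tau_j}h(u,u)=(\lambda s)^j\,\mathbb E_*h=\mathbb E_0\sum_{u,u'}w_j(u,u')\,h(u,u').\tag{13}$$
Under $\mathbb E_*$ the side pairs are independent with law $\mathbb P_1$. Both equalities follow by applying Mecke's formula in each generation, using $\lambda^2\kappa=\lambda s$.

We also need a *truncation bound*. Take independent $\mathbb P_1$-pairs $Z_r$ and depths $k_r\le k'_r$. Given the pairs cut at the depths $k_r$, the product $\prod_rL_{k_r}(Z_r)/L_{k'_r}(Z_r)$ has mean $1$. So, with conditional probability at least $1/2$,
$$\prod_rL_{k'_r}(Z_r)\ge\frac12\prod_rL_{k_r}(Z_r).\tag{14}$$

### A.2. Bounded information forces small weights

By (3) and induction, the matrix $\Pi=w_j/L_j$ has row and column sums at most $1$. Its singular values $\sigma_a$ are thus at most $1$. Put $Y_j=\sum_{u\in\tau_j}w_j(u,u)$. By (13),
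$$O_j:=\mathbb E_1[Y_j/L_j]=\mathbb E_1\|\Pi\|_{\mathrm F}^2 .$$

For $u\in T$ at depth $j$, let $\varepsilon_u=\mathbb 1\{u\text{ has no child}\}-e^{-\lambda}$. Define $\varepsilon'_{u'}$ likewise in $T'$, and set $U=\sum\Pi(u,u')\varepsilon_u\varepsilon'_{u'}$.

Under $\mathbb P_1$, condition on the first $j$ generations of $T,T'$ and $\tau$. Then $\varepsilon_u$ and $\varepsilon'_{u'}$ are centered, and are independent unless $u$ and $u'$ are the same vertex of $\tau$. In that case their covariance is $\gamma=e^{-2\lambda}(e^{\lambda s}-1)\in(0,1)$. Hence $\mathbb E_1U=\gamma O_j$.

Under $\mathbb P_0$, Hoeffding's lemma allows us to replace the $\varepsilon_u$, and then the $\varepsilon'_{u'}$, by Gaussians of variance $1/4$. This gives
$$\mathbb E_0\big[e^{\gamma U}\mid\text{first }j\text{ generations}\big]\le\prod_a\big(1-\gamma^2\sigma_a^2/16\big)^{-1/2}\le e^{\gamma^2\|\Pi\|_{\mathrm F}^2/2}.$$
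It follows that $\mathbb E_1\big[(L_j/L_{j+1})\exp(\gamma U-\gamma^2\|\Pi\|_{\mathrm F}^2/2)\big]\le1$. By Jensen's inequality,
$$\mathrm{KL}_{j+1}-\mathrm{KL}_j\ge\gamma^2O_j/2 .$$
Thus $O_j\to0$. The $L_j$ are tight under $\mathbb P_1$, because $\mathbb E_1(\ln L_j)_+\le\mathrm{KL}_\infty+1$. Therefore
$$Y_j\to0\quad\text{in }\mathbb P_1\text{-probability}.\tag{15}$$

### A.3. Instability forces large weights

Let $S_N$ be a sum of $N$ independent copies of $X=\ln(\kappa L_d)$ under $\mathbb P_1$. Tilt each copy by $e^{\theta X}$, where $\theta$ minimizes $m_d$. Then
$$(\lambda s)^N\,\mathbb E\min\{1,e^{S_N}\}=\rho_d^N\,\widetilde{\mathbb E}\min\{e^{-\theta S_N},e^{(1-\theta)S_N}\}.$$
The tilted mean of $X$ is finite. It is zero if $0<\theta<1$, nonnegative if $\theta=0$, and nonpositive if $\theta=1$. In each case the law of large numbers shows that the last expectation is $e^{-o(N)}$.

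Now use (13), and use (14) to reduce every depth larger than $d$ to $d$. Since $\min\{1,ab\}\ge\min\{1,a\}\min\{1,b\}$, the $d$ shallowest factors cost only a constant. Hence
$$R:=\mathbb E_1\sum_{u\in\tau_\ell}\min\{1,w_\ell(u,u)\}\ge\rho_d^{\,\ell}\,e^{-o(\ell)}.$$
Fix $\ell$ such that $R>1$.

Cut the path to a vertex $u\in\tau_{k\ell}$ into $k$ blocks of length $\ell$. Give each block the weight $w_\ell$ computed in the $\ell$ generations below its top vertex. Let $\tilde w(u)$ be the product of these weights, and let $\bar w(u)$ be their product after capping each at $1$. Put $X_k=\sum_{u\in\tau_{k\ell}}\bar w(u)$.

The branching property gives
$$\mathbb E_1X_k=R^k,\qquad\mathbb E_1X_{k+1}^2\le R^{2k}\,\mathbb E_1X_1^2+R\,\mathbb E_1X_k^2 .$$
Since $X_1\le|\tau_\ell|$ and $R>1$, we obtain $\mathbb E_1X_k^2\le CR^{2k}$.

Let $X_k'$ be the part of $X_k$ coming from vertices with $w_{k\ell}(u,u)\ge\tilde w(u)/2$. Both $\tilde w$ and $\bar w$ are functions of truncated side pairs. So (13) and (14) give $\mathbb E_1X_k'\ge R^k/2$.

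Finally, $X'_k\le X_k$ and $Y_{k\ell}\ge X_k'/2$. By the Paley–Zygmund inequality, $\mathbb P_1(Y_{k\ell}\ge R^k/8)$ is bounded below uniformly in $k$. This contradicts (15). ∎

## Bibliography

[1] Piccioli G, Semerjian G, Sicuro G and Zdeborová L 2021 Aligning random graphs with a sub-tree similarity message-passing algorithm, *arXiv:2112.13079*

[2] Ganassali L, Massoulié L and Lelarge M 2021 Correlation detection in trees for planted graph alignment, *arXiv:2107.07623*

[3] Ganassali L, Massoulié L and Semerjian G 2024 Statistical limits of correlation detection in trees, *Ann. Appl. Probab.* **34** 3701–3734 (numbering as in *arXiv:2209.13723*)

[4] Ganassali L, Massoulié L and Lelarge M 2021 Impossibility of partial recovery in the graph alignment problem, *Proc. COLT*, PMLR **134** 2080–2102

[5] Ding J and Du H 2023 Matching recovery threshold for correlated random graphs, *Ann. Statist.* **51**

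[6] Mao C, Wu Y, Xu J and Yu S H 2023 Random graph matching at Otter's threshold via counting chandeliers, *Proc. STOC*

[7] Muratori A and Semerjian G 2024 Faster algorithms for the alignment of sparse correlated Erdős–Rényi random graphs, *arXiv:2405.08421*

[8] Maier J and Massoulié L 2025 Asymmetric graph alignment and the phase transition for asymmetric tree correlation testing, *arXiv:2504.02299*

[9] Li Z 2025 Computational lower bounds for correlated random graphs via algorithmic contiguity, *arXiv:2502.09832*

[10] Derrida B and Retaux M 2014 The depinning transition in presence of disorder: a toy model, *J. Stat. Phys.* **156**

[11] Chen X, Dagard V, Derrida B, Hu Y, Lifshits M and Shi Z 2021 The Derrida–Retaux conjecture on recursive models, *Ann. Probab.* **49**

[12] Abou-Chacra R, Anderson P W and Thouless D J 1973 A selfconsistent theory of localization, *J. Phys. C* **6**

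[13] Lyons R and Pemantle R 1992 Random walk in a random environment and first-passage percolation on trees, *Ann. Probab.* **20**

[14] Aizenman M and Newman C M 1984 Tree graph inequalities and critical behavior in percolation models, *J. Stat. Phys.* **36**
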